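# Conditional correlation graphs of Hawkes networks with feedback and unrecorded neurons: the role of the synaptic delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zeros of the partial spectral coherences of a stable linear Hawkes network are compared with its directed graph. We assume that the Fourier transform of each link function behaves at high frequencies like a delayed power of the frequency, and that the delays avoid finitely many explicit linear relations. It is shown that a partial coherence then vanishes identically if and only if the two neurons are d-separated by the conditioning set. Feedback loops and unrecorded neurons are allowed, and no values of the synaptic weights are excluded. For link functions with a complete asymptotic expansion, positive delays and no self-excitation, we determine up to a set of codimension at least two the delays for which the equivalence can fail on some subgraph. They are those for which a circuit has net delay zero.

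*Keywords:* Hawkes process; Partial spectral coherence; Moral graph; Faithfulness; Synaptic delay; Unrecorded neurons

## 1. Introduction

Simultaneous recordings of spike trains usually cover a small part of a recurrent neural net. Two recorded neurons may then be linked by several pathways at once, and the contributions of these pathways to a partial spectral coherence can have opposite signs even if all synapses are excitatory. A vanishing partial coherence may therefore mean that no pathway exists, or that the existing pathways cancel. The purpose of this paper is to find out when the second explanation can be excluded.

Dahlhaus et al. (1997) proved that the conditional correlation graph of a Hawkes process equals the moral graph if the net is acyclic, the link functions are exponential and all neurons are recorded. Their result holds for all parameter values.

Later work has widened the setting, but gives either one implication or a generic statement. Materassi and Salapaka (2012, 2019) derived vanishing partial spectra from graphical separation in linear dynamic networks, and Eichler et al. (2017) gave global Markov properties for Hawkes processes. The converse implication is called faithfulness. It is known for generic coefficients in linear structural equations with feedback (Spirtes, 1995). Closest to the present paper, Reiter et al. (2024) characterized d-separation in acyclic graphs, and also trek separation, by the spectrum of a vector autoregression with generic coefficients. For Hawkes processes with latent components, Jin and Huang (2025) impose a form of faithfulness as an assumption. Generic statements are of limited use for neural nets, whose weights are tuned by plasticity.

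We prove three results which need no genericity of the weights.

1. In a completely recorded net, the theorem of Dahlhaus et al. holds with feedback and for all eventually positive link functions, provided that each reciprocal pair contains a link with a delayed onset (Theorem 1).
2. For link functions with well-defined delays, a condition on the delays alone yields faithfulness for every conditioning set, and hence a moral graph theorem for every recorded subnet (Theorem 2). This is the main result.
3. For regular link functions with positive delays and no self-excitation, the exceptional delays are determined up to codimension two (Theorem 3 and its corollary).

Section 2 presents the positive results and Section 3 constructs nets with exact cancellation. The combinatorial proofs are in the appendices.

Our determinant expansion is a Hermitian variant of the cancellation-free formulas of Draisma et al. (2013). The idea of preventing cancellation by giving circuits a nonzero net weight comes from the theory of perfect matchings (Datta et al., 2010; Fenner et al., 2016). A different route to connectivity is to reconstruct the link functions themselves, from the covariances of the complete net (Bacry and Muzy, 2016) or from high-frequency cross-spectra (Wakhloo and Mizera, 2026).

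## 2. Partial coherences and the real graph

### 2.1. Mutually exciting point processes

Let $V$ be a finite set of neurons. We consider the stationary point process in which neuron $A$ has conditional intensity

$$\mu_A+\sum_{B\in V}\int_{s<t}\gamma_{AB}(t-s)\,dN_B(s).$$

Here $\mu_A>0$, and the link functions $\gamma_{AB}$ are nonnegative, integrable and zero on the negative axis. Put $G_{AB}(\lambda)=\int\gamma_{AB}(t)e^{-i\lambda t}dt$. Throughout, the net is stable, that is, $G(0)$ has spectral radius less than one. The mean intensities are $p=(I-G(0))^{-1}\mu$. With $D=\operatorname{diag}(p)$, the spectral matrix $f$ satisfies (Hawkes, 1971)

$$g(\lambda):=f(\lambda)^{-1}=2\pi\,(I-G(\lambda))^*D^{-1}(I-G(\lambda)).\tag{1}$$

The *real graph* has an edge $B\to A$ if $A\ne B$ and $\gamma_{AB}\not\equiv0$. The self-links $\gamma_{AA}$ are not counted as edges. The *moral graph* joins two neurons if they are adjacent or have a joint child.

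For $A\neq B$ and $S\subseteq V\setminus\{A,B\}$, the partial cross-spectrum is $f_{AB|S}=f_{AB}-f_{AS}f_{SS}^{-1}f_{SB}$. It has the same zeros as the partial coherence. The *conditional correlation graph* of a recorded set $W\subseteq V$ joins $A,B\in W$ if $f_{AB|W\setminus\{A,B\}}\not\equiv0$.

A walk may traverse edges in either direction and may repeat vertices and edges. An intermediate position of a walk is a *collider* if both neighbouring edges point to it. The walk is *open* given $S$ if all colliders lie in $S$ and all other intermediate positions lie outside $S$. The neurons $A$ and $B$ are *d-connected* given $S$ if an open walk joins them, and *d-separated* otherwise. We call the process *faithful* if, for all $A$, $B$ and $S$,

$$f_{AB|S}\equiv0\iff A\text{ and }B\text{ are d-separated given }S.$$

The *moral graph of $W$* joins $A,B\in W$ if they are d-connected given $W\setminus\{A,B\}$. For $W=V$ this is the ordinary moral graph.

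### 2.2. Completely recorded nets

If $W=V$, the edge between $A$ and $B$ is missing exactly when $g_{AB}\equiv0$. By Eq. (1), $g_{AB}/2\pi$ is the Fourier transform of the integrable function

$$k(t)=-\frac{\gamma_{AB}(t)}{p_A}-\frac{\gamma_{BA}(-t)}{p_B}+\sum_{C\in V}\frac1{p_C}\int\gamma_{CA}(s)\gamma_{CB}(s+t)\,ds.\tag{2}$$

If $A$ and $B$ have no joint child, then

$$\frac{g_{AB}}{2\pi}=-\frac{(1-\overline{G_{AA}})G_{AB}}{p_A}-\frac{\overline{G_{BA}}(1-G_{BB})}{p_B}.$$

This vanishes for non-adjacent neurons. For adjacent neurons it is negative at $\lambda=0$, since stability gives $G_{AA}(0),G_{BB}(0)<1$.

Now let $A$ and $B$ have a joint child, and let both links to this child be positive on half-lines. Then the sum in Eq. (2) is positive for every $t$. Hence $g_{AB}\not\equiv0$ whenever the first two terms vanish together on a set of positive measure. This proves the following result.

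**Theorem 1.** *Suppose that the link function of every edge is positive almost everywhere on some half-line. Suppose also that, whenever $A\to B$ and $B\to A$, one of the two link functions vanishes on a subset of $(0,\infty)$ of positive measure. Then the conditional correlation graph of $V$ is the moral graph.*

Directed cycles and arbitrary self-links are permitted. An acyclic graph has no reciprocal pairs, so Theorem 1 contains the theorem of Dahlhaus et al. (1997). The argument does not extend to unrecorded neurons, and Section 3.1 shows that the conclusion can then fail.

### 2.3. Delays and resonances

A function of $\lambda$ is of *power type* if it is asymptotic to $c\lambda^{-\kappa}$ as $\lambda\to+\infty$, for some complex $c\ne0$ and $\kappa\ge0$. It is *flat* if it is $O(\lambda^{-n})$ for all $n$. Let $\mathcal A$ be the set of functions with an asymptotic expansion $\sum_jc_j\lambda^{-\kappa_j}$, where $0\le\kappa_0<\kappa_1<\cdots\to\infty$. This is a ring closed under conjugation, and each of its elements is flat or of power type.

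A link function with transform $G$ has *delay* $u\ge0$ if $e^{i\lambda u}G(\lambda)$ is of power type. It is *regular* if this function also belongs to $\mathcal A$.

For example, let $\gamma(t)=(t-u)^{\kappa-1}\psi(t-u)$ for $t>u$ and $\gamma(t)=0$ otherwise. Suppose that $\kappa>0$, that $\psi$ is smooth on $[0,\infty)$ with $\psi(0)>0$, and that $\gamma$ and all its derivatives are integrable at infinity. Then $\gamma$ is regular with delay $u$, by the endpoint expansion of Fourier integrals (Erdélyi, 1956). This covers delayed exponentials, gamma densities, differences of exponentials and the power laws $(1+t-u)^{-\theta}$ with $\theta>1$.

Let every edge $e$ have a delay $u_e$. A *circulation* is an integer vector $c=(c_e)$ whose inflow equals its outflow at each vertex. For any vector $c$ indexed by the edges, the *net delay* is

$$\tau(c)=\sum_ec_eu_e.$$

A *resonance* is a nonzero circulation with entries in $\{0,\pm1,\pm2\}$ and net delay zero.

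A *path* is a walk without repeated vertices. A *circuit* is a closed walk with no repeated edge and no repeated vertex apart from its endpoints. It need not follow the directions of the edges. We identify paths and circuits with the vectors that are $+1$ on edges traversed forwards, $-1$ on edges traversed backwards and $0$ elsewhere. A circuit is *balanced* if its net delay is zero.

### 2.4. An expansion of the partial cross-spectrum

Fix $A$, $B$ and $S$, and put

$$U=V\setminus S,\qquad M=D^{-1/2}(I-G)D^{1/2},\qquad Q=(M_{VU})^*M_{VU}.$$

The partial spectral matrix of $U$ given $S$ is $(g_{UU})^{-1}$. By Eq. (1), $f_{AB|S}(\lambda)$ is therefore a positive multiple of

$$P(\lambda)=(\operatorname{adj}Q(\lambda))_{AB}.$$

To expand $P$, we form a simple bipartite graph $\Gamma$ with an *input vertex* $C^{\rm in}$ for each $C\in V$ and an *output vertex* $C^{\rm out}$ for each $C\in U$. We join $C^{\rm out}$ to $C'^{\,\rm in}$ by a *synaptic* edge if $C\to C'$, and by an *internal* edge if $C=C'$. This edge $e$ is oriented towards its input vertex and has weight $M_e=M_{C'C}$.

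Internal edges are given delay zero. Then $\tilde M_e=e^{i\lambda u_e}M_e$ is of power type for every edge. For internal edges this holds because $1-G_{CC}(\lambda)\to1$.

A *flow* is the sum of a path from $B^{\rm out}$ to $A^{\rm out}$ and any number of circuits of $\Gamma$, all pairwise vertex-disjoint. A flow or path is *feasible* if the output vertices outside it can all be matched to input vertices outside it. The path of a feasible flow is itself feasible, since the vertices of a circuit can be matched among themselves.

**Lemma 1.** *We have*

$$P(\lambda)=\sum_{x\text{ feasible flow}}c_x(\lambda)\,e^{-i\lambda\tau(x)},\tag{3}$$

$$c_x=\pm\prod_{x_e=1}\tilde M_e\prod_{x_e=-1}\overline{\tilde M_e}\;\sum_m\prod_{e\in m}|M_e|^2,\tag{4}$$

*where $m$ runs over the matchings that make $x$ feasible. If $x$ is a path with $r$ input vertices, the sign is $(-1)^r$. Every $c_x$ is of power type.*

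*Proof.* The Cauchy–Binet formula gives

$$P=\sum_{(m_1,m_2)}\operatorname{sgn}(\varphi)\prod_{e\in m_1}M_e\prod_{e\in m_2}\overline{M_e}.\tag{5}$$

Here $m_1$ is a matching that covers exactly the output vertices other than $A^{\rm out}$, and $m_2$ covers exactly those other than $B^{\rm out}$. Both cover the same input vertices. The permutation $\varphi$ of the output vertices follows an edge of $m_1$ and then an edge of $m_2$, and sends $A^{\rm out}$ to $B^{\rm out}$.

The vector $x=1_{m_1}-1_{m_2}$ is a flow, and $m=m_1\cap m_2$ makes it feasible. Conversely, $x$ and $m$ determine the pair. The permutation $\varphi$ depends on $x$ only, and for a path it is a cycle of length $r+1$. This gives Eqs. (3) and (4). The last factor in Eq. (4) is a nonempty sum of nonnegative functions of power type, and so is of power type. ∎

The next lemma is proved in Appendix A. Part (i) is a form of the known generic d-separation criterion (Spirtes, 1995).

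**Lemma 2.** *(i) The graph $\Gamma$ has a feasible path from $B^{\rm out}$ to $A^{\rm out}$ if and only if $A$ and $B$ are d-connected given $S$.*

*(ii) In any finite simple bipartite graph with input and output vertices, let $\rho$ be a feasible path from $s$ to $t$ and $\rho'$ a feasible path from $s'$ to $t'$. If some edge joins a vertex of $\rho$ to a vertex of $\rho'$, then there is a feasible path from $s$ to $t'$ or from $s'$ to $t$.*

Terms with different delays are separated as follows.

**Lemma 3.** *Let $\tau_1,\dots,\tau_n$ be distinct real numbers, and let each $C_j$ be flat or of power type. If $\sum_jC_j(\lambda)e^{-i\lambda\tau_j}\equiv0$, then every $C_j$ is flat.*

*Proof.* Otherwise multiply by $\lambda^\kappa$, where $\kappa$ is the least exponent among the functions of power type. It follows that a sum $\sum_ja_je^{-i\lambda\tau_j}$ with some $a_j\ne0$ tends to zero. But its mean square over $[0,T]$ tends to $\sum_j|a_j|^2>0$. ∎

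### 2.5. The identification of separations in partially recorded nets

If $A$ and $B$ are d-separated given $S$, there is no feasible flow and $P\equiv0$. If they are d-connected, the sum in Eq. (3) is not empty.

The difference of two distinct flows is a nonzero circulation of $\Gamma$ with entries of modulus at most two. Restricting a circulation of $\Gamma$ to the synaptic edges gives a circulation of the real graph with the same net delay. This linear map is injective, because the internal edges contain no circuit. In the absence of resonances, distinct flows thus have distinct delays, and Lemma 3 gives $P\not\equiv0$.

This proves case (a) of our main result. Case (b) is proved in Appendix B.

**Theorem 2.** *Let the real graph be arbitrary, and let the link function of every edge have a delay. Assume one of the following conditions.*

*(a) There is no resonance.*

*(b) No circuit is balanced, and any two resonances are proportional. The link functions of all edges are regular, and each self-link is zero or regular with delay zero.*

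*Then the process is faithful. In particular, for every $W\subseteq V$, the conditional correlation graph of $W$ is the moral graph of $W$.*

Condition (a) removes finitely many hyperplanes from the space of delays. They do not depend on the weights, shapes, self-links or spontaneous rates. If the delays are drawn from a joint density, then with probability one the net is faithful for all admissible choices of these quantities simultaneously.

Although the proof works at high frequencies, the conclusion need not be confined to them. If all link functions have an exponential moment, $f_{AB|S}$ is real analytic. For d-connected neurons its zeros are then isolated.

The proof does not use the signs of the link functions. It therefore also applies to linear models with inhibition whose spectral matrix has the form of Eq. (1).

#### 2.5.1. Identification procedure

Under the assumptions of Theorem 2, the exact spectral matrix of a recorded set $W$ can be used as follows.

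1. Invert it. The entries that do not vanish identically give the moral graph of $W$.
2. For each edge between $A$ and $B$, look for a set $S\subseteq W\setminus\{A,B\}$ with $f_{AB|S}\equiv0$. The sets found are exactly the recorded sets that d-separate the pair.
3. Pass these separations to a procedure that takes d-separations as input. Examples are that of Richardson (1996) for completely recorded nets with feedback, and the FCI algorithm (Spirtes et al., 2000) for acyclic nets with unrecorded neurons. Faithfulness need not be assumed separately.

## 3. Nets with exact cancellation

In all examples there are no self-links and the row sums of $G(0)$ are less than one. We take $\mu=(I-G(0))\mathbf 1$, so that $D=I$.

### 3.1. Exponential link functions

The condition on reciprocal pairs in Theorem 1 cannot be dropped. For $t>0$ and $0<2\alpha<\beta$, take

$$\gamma_{CA}(t)=\gamma_{CB}(t)=\alpha e^{-\beta t},\qquad\gamma_{AB}(t)=\gamma_{BA}(t)=\frac{\alpha^2}{2\beta}e^{-\beta t}.$$

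Then Eq. (2) vanishes almost everywhere.

A single unrecorded neuron has a similar effect in an acyclic net. Let $A$ and $B$ have an unrecorded joint parent $C$ and a recorded joint child $C'$. Give all four edges exponential link functions with amplitude $\alpha$ and a common delay. Let the decay rate be $\beta>2\alpha$ on the edges from $C$ and $\beta'$ on the edges into $C'$. The $(A,B)$ entry of the inverse spectral matrix of the recorded neurons is

$$g_{AB}-\frac{g_{AC}g_{CB}}{g_{CC}}=2\pi\left(\frac{\alpha^2}{\beta'^2+\lambda^2}-\frac{\alpha^2}{\beta^2+2\alpha^2+\lambda^2}\right).$$

For $\beta'^2=\beta^2+2\alpha^2$ it vanishes identically. The four edges form a balanced circuit, and we now show that every balanced circuit with positive delays permits a cancellation.

### 3.2. An arbitrary balanced circuit

Let $\chi$ be a smooth even function with values in $[0,1]$ and support in $[-1,1]$ that equals one near zero. Let $H$ be the Fourier transform of $e^{-|t|}\chi(t/\eta)$, where $\eta>0$. Then $H$ is real, differs from $2/(1+\lambda^2)$ by a flat function, and satisfies $H(0)\le2\eta$.

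Let $u>0$, and let $q$ be a nonzero polynomial with nonnegative coefficients and $q(0)=0$. For small $\eta$, the function $e^{-i\lambda u}q(H)$ is the transform of a nonnegative function supported in $(0,\infty)$. This is a regular link function with delay $u$, and its integral tends to zero with $\eta$. Its delay marks the position of its singularity, slightly after its onset. All links below have this form, with $\eta$ sufficiently small.

Let the real graph be a single balanced circuit with positive delays. It is not a directed cycle, so it has a source $B$ and at least one sink. We choose $A$ and $S$ as follows.

- If the number of sinks is even, $A$ is a sink and $S$ consists of the other sinks.
- If it is odd, $S$ consists of all sinks and $A\ne B$ is a parent of a sink.

In both cases $|S|$ is odd.

The only circuit of $\Gamma$ passes through $B^{\rm out}$. Hence the only flows are the two paths $\pi_1,\pi_2$ along the two arcs from $B$ to $A$. Internal edges make both feasible, so $A$ and $B$ are d-connected. Since the circuit is balanced, $\tau(\pi_1)=\tau(\pi_2)$.

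Let $\pi_j$ have $r_j$ input vertices, of which $k_j$ belong to neurons in $S$. It then has $n_j=r_j+k_j$ synaptic edges, each with $M_e=-G_e$. In terms of the $G_e$, its sign in Eq. (4) is therefore $(-1)^{k_j}$.

Put $G_e=e^{-i\lambda u_e}H$ on all edges that do not leave $B$. The last factor in Eq. (4) for $\pi_j$ involves no edge leaving $B$. It is thus a polynomial $\Delta_j$ in $H$ with nonnegative integer coefficients and constant term one. On the first edges of $\pi_1$ and $\pi_2$ we put, respectively,

$$G_e=e^{-i\lambda u_e}H^{n_2}\Delta_2,\qquad G_e=e^{-i\lambda u_e}H^{n_1}\Delta_1.$$

Since $k_1+k_2=|S|$ is odd, we obtain

$$P=\big((-1)^{k_1}+(-1)^{k_2}\big)\,e^{-i\lambda\tau(\pi_1)}H^{n_1+n_2-1}\Delta_1\Delta_2\equiv0.$$

### 3.3. Cancellation without a balanced circuit

Several independent resonances can also cooperate. Write $z=e^{-i\lambda}$, $T_0=1$ and

$$T_1=(1+z^5)(1+z^8),\qquad T_2=(1+z^4)(1+z^7),$$
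$$T_3=(1+z^4)(1+z^5),\qquad T_4=(1+z^7)(1+z^8).$$

In the Laurent polynomials $|T_1|^2$, $z|T_2|^2$, $z^5|T_3|^2$ and $z^8|T_4|^2$, the coefficients of $(1,z,z^5,z^8)$ are $(4,0,2,2)$, $(0,4,2,2)$, $(2,2,4,0)$ and $(2,2,0,4)$. These four monomials are therefore absent from

$$|T_1|^2+z|T_2|^2-z^5|T_3|^2-z^8|T_4|^2.$$

Subtracting the remaining monomials one by one and multiplying by $z^{13}$ gives a finite identity

$$\sum_\nu c_\nu z^{j_\nu}|T_{k_\nu}|^2=0,\tag{6}$$

with real $c_\nu\ne0$, indices $k_\nu\in\{0,\dots,4\}$ and *distinct* integers $j_\nu\ge0$.

We realize Eq. (6) by a net. A *module* has neurons $v_k,w_k,s_k$ for $k=0,\dots,4$, and edges $w_k\to v_k$ and $w_k\to s_k$ with transform $zH$. For each $k\ge1$ and each of the four monomials $z^d$ of $T_k$, it also has a route from $v_k$ to $v_0$ through a separate relay neuron, with transforms $zH$ and $z^{1+d}H$. The transfer function from $v_k$ to $v_0$ is $\theta_k=z^2H^2T_k$ for $k\ge1$, and we put $\theta_0=1$.

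Take two further neurons $A,B$ and one copy of the module for each term $(c,j,k)$ of Eq. (6). Put $\Psi=|c|z^jH$ if $k\ge1$ and $\Psi=|c|z^jH^5$ if $k=0$. Attach the copy by the following edges:

- $A\to v_k$, with transform $zH$;
- $B\to v_k$, with transform $zH^2\Psi$, if $c>0$;
- $B\to s_k$, with transform $z(1+H^2)\Psi$, if $c<0$.

Let $S$ consist of $v_0,s_0,\dots,s_4$ in all copies. In the copy with $k=1$, the walk from $B$ through $v_1$ down to $v_0$ and back through $v_1$ to $A$ is open.

The net is acyclic. A circuit either consists of two relay routes with different delays, or passes through $A$, $B$ and two copies and has net delay $j_\nu-j_{\nu'}\ne0$. So no circuit is balanced.

At a fixed frequency, $2\pi f$ is the covariance matrix of the solution of $X=GX+\varepsilon$, where $\varepsilon$ has covariance $I$. The $S$-components of copy $\nu$ have the form $a_\nu X_A+b_\nu X_B+\xi_\nu$. The vectors $\xi_\nu$ are uncorrelated with each other and with $X_A,X_B$, and they have a common covariance matrix $F$. The $(A,B)$ entry of the inverse covariance matrix of $(X_A,X_B,X_S)$ is therefore $\sum_\nu a_\nu^*F^{-1}b_\nu$.

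Under $F$, the regression of $v_0$ on $s_0,\dots,s_4$ has coefficients $\theta_lH^2/(1+H^2)$. Let $\sigma^2$ be its residual variance. The only nonzero component of $a_\nu$ is $zH\theta_{k_\nu}$, at $v_0$. Hence

$$a_\nu^*F^{-1}b_\nu=\frac{\overline{zH\theta_{k_\nu}}}{\sigma^2}\Big(b_{\nu,v_0}-\sum_{l=0}^4\frac{\theta_lH^2}{1+H^2}\,b_{\nu,s_l}\Big)=\frac{H^8}{\sigma^2}\,c_\nu z^{j_\nu}|T_{k_\nu}|^2.$$

By Eq. (6), $f_{AB|S}\equiv0$. The two constructions establish the following theorem.

**Theorem 3.** *(a) Every balanced circuit with positive delays is the real graph of an unfaithful Hawkes process that has regular link functions with these delays and no self-links.*

*(b) There is an unfaithful Hawkes process with an acyclic real graph, regular link functions, no self-links and no balanced circuit.*

Now fix a directed graph of admissible connections. Call a vector of positive delays on its edges *exceptional* if some subgraph is the real graph of an unfaithful Hawkes process that has regular link functions with these delays and no self-links.

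**Corollary.** *Every positive delay vector that balances a circuit is exceptional. All other exceptional vectors lie in a finite union of linear subspaces of codimension two.*

*Proof.* The first statement follows from Theorem 3(a), with the remaining neurons left isolated. By Theorem 2(b), any other exceptional vector is orthogonal to two linearly independent circulations with entries in $\{0,\pm1,\pm2\}$. There are finitely many such pairs. ∎

## 4. Concluding remarks

For Hawkes networks with well-defined delays and no resonance, no tuning of the weights can remove a dependence that the graph permits. This holds with feedback and with unrecorded neurons. For regular link functions with positive delays and no self-links, balanced circuits are exactly the obstructions of codimension one. Theorem 3(b) shows that obstructions of higher codimension exist, and we have not classified them.

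All results concern exact spectra. When a circuit is nearly balanced, a partial coherence may be small, and we give no bound on the recording time needed to detect it. The model is also linear, so refractory periods are not covered.

## Appendix A. Proof of Lemma 2

Write $s\sim t$ if a feasible path, possibly a single vertex, joins $s$ and $t$. Let $L$ be the matrix indexed by all vertices that has independent indeterminates at the ordered pairs of adjacent vertices and at the diagonal positions of the input vertices. Its other entries are zero.

A term of $\det L$ is a permutation that moves vertices along edges and fixes only input vertices. Its nontrivial cycles have even length and can be replaced by transpositions. Thus $\det L\ne0$ if and only if all output vertices can be matched. A term of $(\operatorname{adj}L)_{st}$ consists of a path between $s$ and $t$ and such a permutation of the remaining vertices. Hence

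$$(\operatorname{adj}L)_{st}\ne0\iff s\sim t.$$

*Part (i).* Write $L=L_0+L_1$, where $L_0$ contains the entries of the internal edges and the diagonal entries of $C^{\rm in}$ for $C\in S$. The matrix $L_0$ has one nonzero entry in each row and column, and $L_0^{-1}$ has the same pattern. Consider the formal series

$$L^{-1}=\sum_{r\ge0}(-1)^rL_0^{-1}(L_1L_0^{-1})^r.$$

Terms of equal degree in the entries of $L_1$ have equal signs, so none cancel. Therefore $B^{\rm out}\sim A^{\rm out}$ if and only if these vertices are joined by alternating $L_0$-steps and $L_1$-steps, beginning and ending with an $L_0$-step.

An $L_1$-step is a synaptic edge or a pause at $C^{\rm in}$ with $C\notin S$. There are three situations.

- After entering $C\notin S$ forwards, the sequence moves to $C^{\rm out}$ and can only continue forwards.
- After entering $C\in S$ forwards, it stays at $C^{\rm in}$ and can only continue backwards.
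- After entering $C$ backwards, which requires $C\notin S$, it moves to $C^{\rm in}$. It may continue backwards, or pause, move to $C^{\rm out}$ and continue forwards. The same choice is available at the start.

The sequence can end at $A^{\rm out}$ after entering $A$ in either direction. These are exactly the rules for an open walk.

*Part (ii).* If $\det L=0$, the adjugate has rank at most one. Its entries at $(s,t)$ and $(s',t')$ are nonzero, and hence so is its entry at $(s,t')$.

Suppose that $\det L\ne0$, and put $K=L^{-1}$. For adjacent vertices $y,y'$ we have $\partial K_{ab}/\partial L_{yy'}=-K_{ay}K_{y'b}$. Consequently,

$$a\sim y\ \text{ and }\ y'\sim b\quad\Longrightarrow\quad a\sim b.\tag{A.1}$$

By symmetry we may assume that the given edge joins an input vertex $w$ of $\rho$ to an output vertex $o$ of $\rho'$. On either side of $o$, the rest of $\rho'$ is empty or begins with an input vertex, so its output vertices can be matched within it. Thus $s'\sim o$ and $o\sim t'$. By Eq. (A.1), it suffices to show that $s\sim w$ or $w\sim t$.

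If $t$ is an input vertex, the part of $\rho$ beyond $w$ has a perfect matching, and $s\sim w$. If $s$ is an input vertex, then likewise $w\sim t$.

Suppose that both are output vertices. Extend a matching that makes $\rho$ feasible by matching every output vertex of $\rho$ other than $s$ to its predecessor. Since $\det L\ne0$, there is an augmenting path from $s$ to an unmatched input vertex, which lies outside $\rho$. Its last vertex $o^*$ on $\rho$ is an output vertex, because an input vertex of $\rho$ would be followed by its mate on $\rho$.

Switching along the augmenting path from $o^*$ onwards matches $o^*$, together with all output vertices outside $\rho$, to input vertices outside $\rho$. If $o^*$ lies beyond $w$, the other vertices of $\rho$ beyond $w$ form two paths, each with an even number of vertices. They can be matched among themselves, so $s\sim w$. Otherwise the same argument gives $w\sim t$. ∎

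## Appendix B. Proof of Theorem 2(b)

Suppose that $A$ and $B$ are d-connected given $S$ and that $P\equiv0$. We shall find a balanced circuit of $\Gamma$ without a chord. If such a circuit contains both $C^{\rm in}$ and $C^{\rm out}$, it contains the edge between them. It therefore contracts to a balanced circuit of the real graph, which contradicts the assumption.

All $\tilde M_e$ and $c_x$ belong to $\mathcal A$. By Lemma 3, the sum of the $c_x$ with any given delay is flat, whereas no single $c_x$ is flat. So every feasible flow has a *partner*, that is, a different feasible flow with the same delay.

Let $d$ be the difference between any feasible flow and a partner. By the assumption and the injectivity noted in Section 2.5, every circulation of $\Gamma$ with entries in $\{0,\pm1,\pm2\}$ and net delay zero is a multiple of $d$. This has the following consequence:

$$\text{no feasible flow }y\text{ has edges }e,e'\text{ with }y_ed_e>0>y_{e'}d_{e'}.\tag{B.1}$$

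Indeed, a partner $y+qd$ with $q\ne0$ would have an entry of modulus greater than one.

We first apply this to a feasible path $\pi$ with a partner $\pi'+b$, where $\pi'$ is a path and $b$ is a nonempty sum of circuits. Take $d=\pi'+b-\pi$. The flow $y=\pi'-b$ is feasible. Some edge of $b$ is not on $\pi$, and there $y_ed_e<0$. If $\pi'\ne\pi$, some edge of $\pi'$ is not on $\pi$, and there $y_ed_e>0$. Hence $\pi'=\pi$ and $d=b$. If $b$ contained two circuits, reversing only one of them would again contradict Eq. (B.1). Two cases remain.

**Case 1: some feasible path $\pi$ has a partner $\pi+Z$, where $Z$ is a circuit disjoint from $\pi$.**

The circuit $Z$ is balanced, and the feasible flows with delay $\tau(\pi)$ are exactly $\pi$ and $\pi\pm Z$. Let $O$ be the set of output vertices outside $\pi$. For a set $Y$ of input vertices outside $\pi$ and a real number $t$, put

$$\Phi_{Y,t}=\sum_m\operatorname{sgn}(m)\prod_{e\in m}\tilde M_e.$$

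The sum runs over the perfect matchings between $O$ and $Y$ with total delay $t$, and signs refer to a fixed ordering of the vertices.

In Eq. (5), the three flows arise from the pairs whose path is $\pi$ and whose restrictions to $O$ have equal total delay. Therefore

$$c_{\pi-Z}+c_\pi+c_{\pi+Z}=\pm\prod_{\pi_e=1}\tilde M_e\prod_{\pi_e=-1}\overline{\tilde M_e}\;\sum_{Y,t}|\Phi_{Y,t}|^2.$$

The left side is flat, so every $\Phi_{Y,t}$ is flat. A single product of the $\tilde M_e$ is not flat. Thus, for every matching $m$ of $O$ to input vertices outside $\pi$, there is a different matching $m'$ with the same vertices and the same total delay. The circulation $1_m-1_{m'}$ must equal $\pm Z$. In particular, $m$ contains every second edge of $Z$.

Suppose that $Z$ has a chord. Removing its two ends from $Z$ leaves two paths with even numbers of vertices, so the chord extends to a perfect matching of the vertices of $Z$. Adding a matching that makes $\pi+Z$ feasible gives a matching $m$ as above that contains the chord. This is impossible, so $Z$ has no chord.

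**Case 2: all partners of feasible paths are paths.**

A shortcut of a feasible path along a chord is feasible, since the omitted vertices can be matched among themselves. Choose a feasible path $\pi$ from $B^{\rm out}$ to $A^{\rm out}$ with the fewest edges. It has no chord. Let $\pi'$ be a partner, and take $d=\pi'-\pi$.

Let $v$ be the last vertex of the common initial segment of the two paths, and $v'$ the first vertex of their common final segment. Since the paths differ, $v$ precedes $v'$ on both. Let $\rho$ and $\rho'$ be the parts of $\pi$ and $\pi'$ strictly between $v$ and $v'$. At most one of them is empty.

We claim that no edge joins a vertex of $\rho$ to a vertex of $\rho'$. Both are feasible paths in the graph obtained by deleting the vertices of the two common segments. If such an edge existed, Lemma 2(ii) would give a feasible path in this graph from the first vertex of one of them to the last vertex of the other.

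Restoring the common segments would give a feasible path $y$ in $\Gamma$ that leaves $v$ as one of $\pi,\pi'$ does and enters $v'$ as the other does. It would use an edge of $\pi$ not on $\pi'$ and an edge of $\pi'$ not on $\pi$, each in its original direction. This contradicts Eq. (B.1) and proves the claim.

It follows that $\rho$ and $\rho'$ are disjoint. Their first vertices differ, so a common vertex would have a predecessor on one of them, contrary to the claim. Thus $d$ is a balanced circuit.

Suppose that $d$ has a chord. It cannot join $\rho$ to $\rho'$, and it cannot have both ends on $\pi$. So both ends lie on the segment of $\pi'$ from $v$ to $v'$, and at least one lies on $\rho'$. Let $\pi''$ be the corresponding shortcut of $\pi'$, and let $\pi''+qd$ be a partner of $\pi''$.

The path $\pi''$ retains an edge of that segment, and on this edge $\pi''_e=d_e$. Hence $q<0$. On the edges of $\pi$ between $v$ and $v'$ we have $\pi''_e=0$ and $|d_e|=1$. Hence $q=-1$, and the partner is

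$$\pi''-d=\pi+(\pi''-\pi').$$

But $\pi''-\pi'$ is a circuit with no edge on $\pi$, so this partner is not a path. This contradicts the assumption of Case 2. Therefore $d$ has no chord. ∎
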